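# Planted Clique Hardness for Nearly Orthogonally Decomposable Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric tensor that is close in operator norm to a symmetric and orthogonally decomposable (SOD) tensor can be decomposed by successive rank-one approximations. Each such approximation is NP-hard in general, and it has been hoped that nearness to an SOD tensor makes it tractable. We show that this hope fails for every order $p\ge4$, assuming the planted clique conjecture for ordinary graphs. More precisely, for all $p\ge3$ and $\delta>0$, no polynomial-time algorithm recovers the components at relative noise level $n^{-(p-2)/4+\delta}$. This matches the conjectured threshold for Gaussian noise. For tensors of full rank, the same holds at level $n^{-\min\{p-2,2\}/4+\delta}$. Earlier reductions reaching this threshold for recovery started from conjectures about hypergraphs. A variant of our construction has Gaussian noise. From the same graph conjecture, it gives the computational threshold of third-order sparse tensor PCA at sparsity below $n^{1/4}$.

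## 1. Introduction

For symmetric matrices, stability and tractability go together. If perturbation theory says that an eigenvector of $\boldsymbol M+\boldsymbol E$ is close to one of $\boldsymbol M$, then standard algorithms will find it.

For tensors of order $p\ge3$, the two questions come apart. The analogue of the leading eigenvector problem is the best rank-one approximation,

$$\max_{\|\boldsymbol x\|=1}\ |\widehat{\mathcal T}\boldsymbol x^{\otimes p}|, \tag{1.1}$$

and it is NP-hard [10]. That fact says little about the structured tensors that arise in applications.

**Nearly SOD tensors.** In independent component analysis and in latent variable models [2], one observes

$$\widehat{\mathcal T}=\sum_{i=1}^r\lambda_i\boldsymbol v_i^{\otimes p}+\mathcal E,\qquad \|\mathcal E\|\le\varepsilon, \tag{1.2}$$

where $\boldsymbol v_1,\dots,\boldsymbol v_r\in\mathbb R^n$ are orthonormal. Successive rank-one approximation (SROA) repeatedly solves (1.1) and subtracts the result. It is exact when $\mathcal E=0$ [25]. Mu, Hsu and Goldfarb [18] proved that for $r=n$ it recovers each $\boldsymbol v_i$ with error $O(\varepsilon/|\lambda_i|)$, provided that

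$$\varepsilon\le c_0\,\lambda_{\min}\,n^{-1/(p-1)}. \tag{1.3}$$

They later removed the dependence on $n$ by using a constrained deflation [19].

Both analyses assume an exact solver for the rank-one step. The paper [18] closes by proposing that the nearly SOD structure be used to avoid the computational barrier. For $p=3$ and unit weights this can be done: Ma, Shi and Steurer [16] tolerate $\varepsilon\le c/\sqrt n$ in polynomial time. This article determines what happens for the other orders.

**Earlier evidence of hardness.** When $r=1$ and $\mathcal E$ is Gaussian, (1.2) is tensor PCA [21]. Polynomial-time methods then succeed up to $\varepsilon/\lambda_1\approx n^{-(p-2)/4}$ [12, 21]. Beyond that level there are lower bounds for sum-of-squares relaxations [11] and for low-degree polynomials [13].

Lower bounds against *all* efficient algorithms have been derived from conjectures about planted cliques in hypergraphs [4, 15, 24]. Whether such conjectures follow from the much better studied one for graphs was posed as an open problem by Luo and Zhang [14].

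Approximating the operator norm of an *unstructured* tensor is a harder task. Hardness within a factor of about $n^{(p-2)/4}$ is implicit in the work of Frieze and Kannan [9] and Brubaker and Vempala [6] on planted cliques. Tang, Han and Zhang [22] recently derived it from a low-degree conjecture. The tensors of [6, 9] are our starting point, but for $p\ge4$ they are too far from rank one to give the results below (see Section 2.1).

**Hardness from graphs.** Our only assumption is the following standard one [1, 3].

**Conjecture 1.1 (planted clique).** *Fix $0<\gamma<1/2$. No randomized polynomial-time test distinguishes $G(M,1/2)$ from the same graph with a clique planted on $\lceil M^{1/2-\gamma}\rceil$ random vertices, with error probabilities summing to at most $1/2$ for all large $M$.*

We prove three consequences.

1. For every $p\ge3$, recovering the components of (1.2) is hard at $\varepsilon=n^{-(p-2)/4+\delta}$, even with unit weights and any rank $r\le n/2$.
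2. At full rank it is hard at $\varepsilon=n^{-1/4+\delta}$ for $p=3$, and at $\varepsilon=n^{-1/2+\delta}$ for $p\ge4$. Hence, for unit weights, the regime (1.3) is tractable **if and only if $p=3$**.
3. Third-order sparse tensor PCA, with independent Gaussian noise and sparsity $n^\alpha$ for $\alpha<1/4$, is hard up to its conjectured threshold. So is detecting a dense subhypergraph planted in a random 3-uniform hypergraph.

To our knowledge, the third result is the first derivation of this threshold from ordinary planted clique. It is a partial answer to the question in [14].

**Notation.** We regard a tensor as a multilinear form. Its operator norm is $\|\mathcal A\|=\max\mathcal A(\boldsymbol x_1,\dots,\boldsymbol x_p)$, the maximum being over unit vectors. This norm is at most the Frobenius norm $\|\mathcal A\|_F$, and it does not increase under symmetrization. For symmetric $\mathcal A$ it equals $\max_{\|\boldsymbol x\|=1}|\mathcal A\boldsymbol x^{\otimes p}|$.

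We write $\boldsymbol 1_U$ for the indicator vector of a set $U$, $\circ$ for the entrywise product, and $d_{\rm TV}$ for total variation distance. The letter $C$ denotes constants that depend only on $p$. "With high probability" means with probability $1-o(1)$. As is customary for average-case reductions, algorithms may use real arithmetic and draw uniform and Gaussian samples.

**A motivating example.** Take the $\pm1$ adjacency matrix of a random graph on $N$ vertices with a planted clique $S$ of size $k$. It equals $\boldsymbol 1_S\boldsymbol 1_S^\top$ plus a perturbation of norm $O(\sqrt N)$. The signal has norm $k$, so it is buried when $k\ll\sqrt N$.

The tensor $\boldsymbol 1_S^{\otimes p}$ has the much larger norm $k^{p/2}$. Suppose we could compute it from the graph, still with an error of about $\sqrt N$. For $k$ slightly below $\sqrt N$, the relative error would be about $N^{-(p-2)/4}$, and any method for (1.2) at that noise level would expose the clique. Algorithm 1 carries out this plan.

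Put $q=2^{-1/p}$. Let $\nu$ be the law that takes the value $1$ with probability $q$ and the value $-q/(1-q)$ otherwise. It is bounded and has mean zero.

> **Algorithm 1. A nearly rank-one tensor from a graph**
>
> **input** a graph and disjoint vertex sets $L,H_1,\dots,H_t$ of size $N$, where $t=3p$.
>
> 1. For each pair $e$ of vertices, independently: if $e$ is an edge, set $\xi^1_e=\dots=\xi^p_e=1$. Otherwise draw $(\xi^1_e,\dots,\xi^p_e)$ from $\nu^{\otimes p}$, conditioned on not all entries being $1$.
> 2. For $a_1,\dots,a_p\in L$, compute
> $$\mathcal A_{a_1,\dots,a_p}=\sum_{h_1\in H_1,\dots,h_t\in H_t}\ \prod_{i<i'}\xi^1_{h_ih_{i'}}\ \prod_{i=1}^t\prod_{j=1}^p\xi^j_{a_jh_i}. \tag{1.4}$$
> 3. **return** the symmetrization $\mathcal Y$ of $\mathcal A$.

The superscripts on $\xi$ are labels, not powers. Step 1 is a form of graph cloning [5].

**Setting.** Given an instance of Conjecture 1.1, put

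$$\beta=\lceil M^{1/2-\gamma}\rceil/M,\qquad N=\lfloor M/\log M\rfloor,\qquad k=\beta N=N^{1/2-\gamma+o(1)}.$$

Our reductions inspect only $m=O(N)=o(M)$ vertices. The clique memberships of $m$ fixed vertices are within total variation distance $4m/M$ of independent Bernoulli($\beta$) variables [8]. We therefore assume that, in the planted case, each inspected vertex belongs to the clique $Q$ independently with probability $\beta$. In the null case $Q=\emptyset$. We always write $S=Q\cap L$.

Since $q^p=1/2$, step 1 has the following effect.

> **(P)** Given $Q$, we have $\xi^j_e=1$ whenever $e\subseteq Q$. All the other $\xi^j_e$ are independent with law $\nu$.

**Organization.** Section 2 proves that $\mathcal Y$ is nearly of rank one. Section 3 deduces the hardness of decomposition, including the full-rank case, and then treats Gaussian perturbations. Two lemmas are proved in the appendices.

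## 2. Rank-One Approximation

### 2.1. Review of the Parity Tensor

Let $\boldsymbol A$ be the $\pm1$ adjacency matrix of a graph on $N$ vertices. Its parity tensor has entry $\prod_{j<j'}A_{a_ja_{j'}}$ at distinct indices $a_1,\dots,a_p$, and entry zero elsewhere. We quote the following result only for comparison.

**Theorem 2.1 ([6, 9]).** *With high probability, the parity tensor of $G(N,1/2)$ has operator norm at most $\sqrt N\log^CN$.*

A planted clique of size $k$ raises this norm to about $k^{p/2}$. But consider a vertex $c$ outside the clique. On distinct indices in the clique, the slice at $c$ equals the rank-one tensor $\prod_jA_{ca_j}$, whose norm is about $k^{(p-1)/2}$. The relative perturbation is therefore at least of order $k^{-1/2}\ge N^{-1/4}$, whatever the order $p$.

Algorithm 1 avoids this obstruction. It uses no edges among the indices $a_j$, and links them only through auxiliary vertices that are summed out.

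### 2.2. A Single Hidden Component

The main result of this section is unconditional, and it covers the case $Q=\emptyset$.

**Theorem 2.2.** *Fix $p\ge3$, and condition on a set $Q$ with $|Q\cap H_i|\le\sqrt N$ for all $i$. Let $\kappa=\prod_{i=1}^t|Q\cap H_i|$. With high probability, uniformly in $Q$, the output of Algorithm 1 satisfies*

$$\|\mathcal Y-\kappa\,\boldsymbol 1_S^{\otimes p}\|\le\tau:=N^{(3p+1)/2}\log^{3p}N .$$

We first bound sums of products along a path. The device of ordering the test sets by size, so that each step pays for the union bound over the earlier ones, comes from [6, 9].

Let $V_1,\dots,V_m$ be sets of size at most $N$, and call some of the positions $1,\dots,m$ *free*. A sequence of nonempty sets $U_\ell\subseteq V_\ell$ is *admissible* if

- $U_\ell=V_\ell$ whenever $\ell$ is not free, and
- $|U_j|\le2|U_\ell|$ whenever $j$ is free and $j<\ell$.

We use the same term for initial segments $U_1,\dots,U_\ell$.

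**Lemma 2.3.** *Let $\Xi^\ell\in[-1,1]^{V_\ell\times V_{\ell+1}}$, for $1\le\ell<m$, be random matrices whose entries are all independent and centered. Fix a function $c:V_1\times\dots\times V_m\to[-1,1]$, and put $D=12(m+1)\log N$. With probability at least $1-m/N$, every admissible sequence satisfies*

$$\Big|\sum_{i_1\in U_1,\dots,i_m\in U_m}c(i_1,\dots,i_m)\prod_{\ell<m}\Xi^\ell_{i_\ell i_{\ell+1}}\Big|\le D^{(m-1)/2}\sqrt N\,\prod_{\ell=1}^m|U_\ell|^{1/2}.$$

*Proof.* Define the partial sums

$$B_\ell(i_\ell,\dots,i_m)=\sum_{i_1\in U_1,\dots,i_{\ell-1}\in U_{\ell-1}}c(i_1,\dots,i_m)\prod_{j<\ell}\Xi^j_{i_ji_{j+1}}.$$

Let $\Omega_\ell$ be the event that

$$\sum_{i_\ell\in U_\ell}B_\ell(i_\ell,\dots,i_m)^2\le D^{\ell-1}|U_1|\cdots|U_\ell| \tag{2.1}$$

for all admissible $U_1,\dots,U_\ell$ and all $(i_{\ell+1},\dots,i_m)\in V_{\ell+1}\times\dots\times V_m$. This event depends only on $\Xi^1,\dots,\Xi^{\ell-1}$. The event $\Omega_1$ always holds.

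Condition on $\Xi^1,\dots,\Xi^{\ell-1}$, and suppose that $\Omega_\ell$ holds. Fix an admissible $U_1,\dots,U_{\ell+1}$ and indices $i_{\ell+2},\dots,i_m$. Write $u=|U_{\ell+1}|$, and let $\sigma^2$ be the right side of (2.1). The variables

$$B_{\ell+1}(i,i_{\ell+2},\dots)=\sum_{i_\ell\in U_\ell}\Xi^\ell_{i_\ell i}\,B_\ell(i_\ell,i,i_{\ell+2},\dots),\qquad i\in U_{\ell+1},$$

use different columns of $\Xi^\ell$, so they are independent. By Hoeffding's lemma and (2.1), each is sub-Gaussian with variance proxy $\sigma^2$. Hence each satisfies $\mathbb E\exp(B_{\ell+1}^2/4\sigma^2)\le\sqrt2$, and Markov's inequality gives

$$\mathbb P\Big[\sum_{i\in U_{\ell+1}}B_{\ell+1}^2>D\sigma^2u\Big]\le2^{u/2}N^{-3(m+1)u}.$$

For a given $u$, each free set among $U_1,\dots,U_{\ell+1}$ has at most $2u$ elements, so it can be chosen in at most $N^{2u}$ ways. The later indices can be chosen in at most $N^m$ ways. There are thus at most $N^{3mu}$ choices in all, and $\Omega_{\ell+1}$ fails with conditional probability at most $\sum_{u\ge1}2^{u/2}N^{-3u}\le1/N$.

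Therefore $\Omega_m$ holds with probability at least $1-m/N$. The lemma follows from (2.1) with $\ell=m$ and the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.2.* It suffices to bound $\|\mathcal A-\kappa\boldsymbol 1_S^{\otimes p}\|$. For $O\subseteq[t]$, let $\mathcal A^O$ be the part of the sum (1.4) in which $h_i\notin Q$ exactly for $i\in O$. By (P), every entry of $\mathcal A^\emptyset$ indexed by $S^p$ equals $\kappa$. We bound everything else in two cases.

*Case 1: $|O|<p$.* Fix $a=(a_1,\dots,a_p)$, with $a\notin S^p$ if $O=\emptyset$. We claim that distinct terms of $\mathcal A^O_a$ are orthogonal in $L^2$. Suppose that two terms $h,h'$ differ at position $i$, and choose a variable as follows.

- If $i\in O$, take $\xi^1_{a_1h_i}$.
- If $i\notin O$ and $O\ne\emptyset$, take $\xi^1_{h_ih_o}$ for some $o\in O$.
- If $O=\emptyset$, take $\xi^j_{a_jh_i}$ for some $j$ with $a_j\notin S$.

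This variable is centered and occurs exactly once in the product of the two terms, which proves the claim.

The terms are bounded by $C$, and there are at most $N^{|O|+(t-|O|)/2}\le N^{2p}$ of them. Summing over $a$, the expected squared Frobenius norm of these entries is at most $CN^{3p}$. By Markov's inequality, their Frobenius norm is at most $N^{(3p+1)/2}$ with high probability.

*Case 2: $|O|\ge p$.* Write $O=\{o_1,\dots,o_s\}$. For each permutation $\pi$ of $[p]$, consider the path

$$a_{\pi(1)},\ h_{o_1},\ a_{\pi(2)},\ h_{o_2},\ \dots,\ a_{\pi(p)},\ h_{o_p},\ h_{o_{p+1}},\ \dots,\ h_{o_s}.$$

It has $m=p+s\le4p$ positions. The positions of the $a_j$ are free and range over $L$. The position of $h_o$ ranges over $H_o\setminus Q$, which has at least $N/2$ elements.

Each consecutive pair on the path corresponds to exactly one factor in (1.4), and that factor involves a vertex outside $Q$. By (P), these factors form matrices with independent centered entries, and the matrices are independent of all other factors.

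Condition on the other factors, and sum their product over $h_i\in Q\cap H_i$ for $i\notin O$. The result is a fixed function of the path indices, bounded by $CN^{(t-s)/2}$. After rescaling, Lemma 2.3 applies. With high probability its conclusion holds for all $p!$ permutations.

Given nonempty $U_1,\dots,U_p\subseteq L$, choose $\pi$ so that their sizes are nondecreasing along the path. The resulting sequence is admissible, so

$$|\mathcal A^O(\boldsymbol 1_{U_1},\dots,\boldsymbol 1_{U_p})|\le C\,N^{(t+1)/2}\log^{2p}N\ \prod_{j=1}^p|U_j|^{1/2}. \tag{2.2}$$

To pass to arbitrary vectors, let $\boldsymbol x\ge0$ have norm at most $1$ and sorted entries $x_{(1)}\ge x_{(2)}\ge\cdots$. Then $\boldsymbol x=\int_0^\infty\boldsymbol 1_{\{x>z\}}\,dz$, and

$$\int_0^\infty|\{x>z\}|^{1/2}\,dz=\sum_ix_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\frac{x_{(i)}}{\sqrt i}\le\sqrt{1+\log N}.$$

Splitting each argument into its positive and negative parts, we obtain from (2.2) that

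$$\|\mathcal A^O\|\le C\,N^{(3p+1)/2}\log^{5p/2}N.$$

Summing over the $2^t$ sets $O$ proves the theorem. ∎

**Remark 1.** The auxiliary vertices play two roles. If many of them lie outside the clique, they supply the path used in Case 2. If many lie inside, Case 1 shows that every unwanted contribution is negligible. Their price is a factor of about $\sqrt N/k=N^{\gamma+o(1)}$ each in the relative error, and $\gamma$ may be arbitrarily small.

## 3. Full Decomposition Analysis

Fix a constant $\lambda\ge1$. Call a symmetric tensor an *$(r,\varepsilon)$-instance* if it has the form

$$\widehat{\mathcal T}=\lambda\boldsymbol v_1^{\otimes p}+\sum_{i=2}^r\boldsymbol v_i^{\otimes p}+\mathcal E,\qquad\|\mathcal E\|\le\varepsilon,$$

with orthonormal $\boldsymbol v_i\in\mathbb R^n$. An algorithm *locates* $\boldsymbol v_1$ if, with probability at least $2/3$, it returns a list of unit vectors containing some $\boldsymbol x$ with $|\langle\boldsymbol x,\boldsymbol v_1\rangle|\ge1/2$. This asks for much less than a full decomposition.

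**Theorem 3.1.** *Assume Conjecture 1.1. Fix $p\ge3$, $\delta>0$ and $\lambda\ge1$, and let $r=r(n)\ge1$ be computable in polynomial time. In each of the following cases, no randomized polynomial-time algorithm locates $\boldsymbol v_1$ on all $(r,\varepsilon)$-instances:*

*(i) $r\le n/2$ and $\varepsilon=n^{-(p-2)/4+\delta}$;*

*(ii) $r\le n$ and $\varepsilon=n^{-\min\{p-2,2\}/4+\delta}$.*

### 3.1. Completion Analysis

The case $r=n$ appears to pose a difficulty, since a reduction that knew $n-1$ of the components would also know the last one. The next lemma shows that the other components can be supplied approximately, without any knowledge of the hidden one.

**Lemma 3.2.** *Let $\boldsymbol v\in\mathbb R^{N+1}$ be a unit vector whose last coordinate is zero. There are $\boldsymbol u_1,\dots,\boldsymbol u_N$ that complete $\boldsymbol v$ to an orthonormal basis and satisfy, for every $I\subseteq[N]$,*

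$$\Big\|\sum_{i\in I}\big(\boldsymbol u_i^{\otimes p}-\boldsymbol e_i^{\otimes p}\big)\Big\|\le3p\,\|\boldsymbol v\|_\infty .$$

*Proof.* Let $\boldsymbol w=\boldsymbol v-\boldsymbol e_{N+1}$, so that $\|\boldsymbol w\|^2=2$. The reflection $\boldsymbol R=\boldsymbol I-\boldsymbol w\boldsymbol w^\top$ sends $\boldsymbol e_{N+1}$ to $\boldsymbol v$. Put $\boldsymbol u_i=\boldsymbol R\boldsymbol e_i$.

For a unit vector $\boldsymbol x$, let $\boldsymbol y=\boldsymbol R\boldsymbol x$. For $i\le N$ we have $\langle\boldsymbol u_i,\boldsymbol x\rangle=y_i$ and $|y_i-x_i|\le\sqrt2\,\|\boldsymbol v\|_\infty$. Because $p\ge3$,

$$\sum_{i\in I}|y_i^p-x_i^p|\le p\sum_{i\in I}|y_i-x_i|\,(x_i^2+y_i^2)\le2\sqrt2\,p\,\|\boldsymbol v\|_\infty.\qquad∎$$

**Remark 2.** The $N$ individual errors do not add up. The same feature of orders $p\ge3$ keeps the deflation errors of SROA under control in [18].

### 3.2. Proof of Main Theorem

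*Proof of Theorem 3.1.* We may assume $\delta\le1/4$. Suppose that such an algorithm exists, and take $\gamma=\delta/(4p)$.

Run Algorithm 1, and apply one uniformly random rotation of $\mathbb R^N$ to all modes of $\mathcal Y$. Pad the result with zeros to get a tensor $\mathcal Y'$ on $\mathbb R^n$. Here $n$ and an auxiliary tensor $\mathcal D$ are given by

$$\text{(i)}\quad n=2N,\quad\mathcal D=\sum_{i=N+1}^{N+r-1}\boldsymbol e_i^{\otimes p};\qquad\qquad\text{(ii)}\quad n=N+1,\quad\mathcal D=\sum_{i=1}^{r-1}\boldsymbol e_i^{\otimes p}.$$

For every integer $1\le z\le N^{7p}$, run the supposed algorithm, within its time bound, on

$$\widehat{\mathcal T}_z=\lambda z^{-1/2}\,\mathcal Y'+\mathcal D.$$

Declare "planted" if some returned unit vector satisfies $|\mathcal Y'\boldsymbol x^{\otimes p}|>\tau$. This test takes polynomial time.

In the null case, Theorem 2.2 gives $\|\mathcal Y'\|\le\tau$ with high probability. The test therefore errs with probability $o(1)$.

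In the planted case, with high probability $Q$ meets each of $L,H_1,\dots,H_t$ in between $k/2$ and $2k\le\sqrt N$ vertices. Put $\Theta=\kappa|S|^{p/2}\ge(k/2)^{7p/2}$, and let $\boldsymbol v_1$ be the rotated and padded image of $\boldsymbol 1_S/\sqrt{|S|}$. By Theorem 2.2, with high probability,

$$\|\mathcal Y'-\Theta\,\boldsymbol v_1^{\otimes p}\|\le\tau,\qquad\frac\tau\Theta\le N^{-(p-2)/4+7\delta/8+o(1)}. \tag{3.1}$$

The integer $z=\Theta^2$ is among those tried, and we claim that $\widehat{\mathcal T}_z$ is then an $(r,\varepsilon)$-instance. In case (i), this follows directly from (3.1). In case (ii), $\boldsymbol v_1$ is uniform on the sphere of $\mathbb R^N$, so $\|\boldsymbol v_1\|_\infty\le3\sqrt{(\log N)/N}$ with high probability. Lemma 3.2 then gives a representation whose perturbation has norm at most

$$\lambda\tau/\Theta+9p\sqrt{(\log N)/N}\le\varepsilon .$$

Thus, with probability at least $2/3-o(1)$, some returned vector has $|\langle\boldsymbol x,\boldsymbol v_1\rangle|\ge1/2$. Since $\tau/\Theta\to0$, that vector satisfies

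$$|\mathcal Y'\boldsymbol x^{\otimes p}|\ge2^{-p}\Theta-\tau>\tau .$$

The two error probabilities sum to at most $1/3+o(1)$, which contradicts Conjecture 1.1. ∎

In particular, the first step of SROA is already hard in the regime where SROA is guaranteed to work.

**Corollary 3.3.** *Assume Conjecture 1.1, and let $p\ge4$. No randomized polynomial-time algorithm finds a vector attaining $3/4$ of the maximum in (1.1) on all tensors (1.2) that have $r=n$, have weights in $\{1,2\}$, and satisfy (1.3).*

*Proof.* Use Theorem 3.1(ii) with $r=n$, $\lambda=2$ and $\varepsilon=n^{-2/5}$. This value satisfies (1.3) for large $n$. On such instances the maximum in (1.1) is at least $2-\varepsilon$, while every unit vector satisfies

$$|\widehat{\mathcal T}\boldsymbol x^{\otimes p}|\le1+\langle\boldsymbol x,\boldsymbol v_1\rangle^2+\varepsilon .$$

A vector attaining $3/4$ of the maximum therefore has $\langle\boldsymbol x,\boldsymbol v_1\rangle^2\ge\frac12-\frac74\varepsilon\ge\frac14$. ∎

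### 3.3. When the Perturbation Is Gaussian

The perturbations above have dependent entries. For $p=3$ we can make them independent Gaussians, at the cost of shrinking the tensor until it has no more entries than the graph has pairs of vertices. Let $\mathcal G\in\mathbb R^{n\times n\times n}$ have independent standard normal entries.

**Theorem 3.4.** *Assume Conjecture 1.1, and fix $0<\alpha<1/4$ and $\delta>0$. Let $S\subseteq[n]$ contain each index independently with probability $n^{\alpha-1}$. No randomized polynomial-time test distinguishes*

$$\mathcal G\qquad\text{from}\qquad\mathcal G+n^{-\delta}\,\boldsymbol 1_S^{\otimes3}$$

*with error probabilities summing to at most $1/3$ for all large $n$.*

The signal level is optimal up to a factor $n^{o(1)}$: if $n^{-\delta}$ is replaced by $4\sqrt{\log n}$, the largest entry reveals the signal. On the other hand, exhaustive search succeeds whenever $\delta<\alpha$. Earlier evidence for this threshold came from low-degree polynomials [7] and from hypergraph conjectures [15].

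Taking the signs of the entries with $a_1<a_2<a_3$ gives a combinatorial consequence. In a random 3-uniform hypergraph of density $1/2$, it is hard to detect a set of about $n^\alpha$ vertices on which the density is $1/2+\Theta(n^{-\delta})$.

The construction uses only two auxiliary vertices, so that it is linear in the edge joining them. Take disjoint vertex sets $L,H,H'$ with $|L|=n$, $|H|=|H'|=N$ and $n^3\le N^2$. Apply step 1 of Algorithm 1, with $p=3$, to the pairs between $L$ and $H\cup H'$. For $h\in H\cup H'$, define a tensor $\phi_h$ by

$$(\phi_h)_a=\xi^1_{a_1h}\,\xi^2_{a_2h}\,\xi^3_{a_3h},\qquad a\in L^3 .$$

Let $\Phi$ be the $n^3\times N^2$ matrix whose columns are $N^{-1}\phi_h\circ\phi_{h'}$, for $(h,h')\in H\times H'$.

**Lemma 3.5.** *If $Q=\emptyset$, then $\mathbb E\|\Phi\|^2\le C\log^2N$.*

**Lemma 3.6.** *Condition on $Q$, and suppose that $|S|^2\le n$ and $h\in Q\cap H$. Let $\mathcal B$ be a fixed tensor that vanishes on $S^3$ and has $\mathcal B_a^2\le w$ for all $a$, where $w^3n^6=o(1)$. Then*

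$$d_{\rm TV}(\mathcal G+\mathcal B\circ\phi_h,\ \mathcal G)\le C\,w\,n^{3/2}.$$

The proofs are in Appendices A and B. Below we also use two known tools: the conversion of edges to Gaussians [5, 17], and the addition of complementary noise to restore an identity covariance [4].

*Proof of Theorem 3.4.* Let $n=\lfloor\beta^{-1/(1-\alpha)}\rfloor$. Since $\alpha<1/4$, we can choose $\gamma\le\delta/8$ so small that $N^{1/2}\le n\le N^{2/3}$ for large $N$. We have $\beta=n^{\alpha-1}(1+O(1/n))$, so $S=Q\cap L$ has the required law up to $o(1)$ in total variation. Put

$$\rho=\frac1{\log N},\qquad\theta=\frac{n^{-\delta}N}{\rho k^2}\le N^{-\delta/4+o(1)}.$$

*The reduction.* Let $\varphi_s$ be the density of $\mathcal N(s,1)$. For $(h,h')\in H\times H'$, draw $W_{hh'}$ from $\varphi_\rho$ if $hh'$ is an edge. Otherwise draw it, by rejection sampling from $\varphi_0$, from the density proportional to $(2\varphi_0-\varphi_\rho)_+$.

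The function $2\varphi_0-\varphi_\rho$ is negative only to the right of $(\log2)/\rho$, so its negative part has mass $N^{-\omega(1)}$. Up to $o(1)$ in total variation, we may therefore assume the following. Given $Q$ and the $\xi$'s, the $W_{hh'}$ are independent normal variables of variance $1$, with mean $\rho$ if $h,h'\in Q$ and mean $0$ otherwise.

If $\theta\|\Phi\|>1$, declare "planted". Otherwise apply the supposed test to

$$\mathcal Z=\theta\,\Phi W+(\boldsymbol I-\theta^2\Phi\Phi^\top)^{1/2}\boldsymbol g,$$

where $\boldsymbol g$ is a fresh standard Gaussian vector.

*The null case.* By Lemma 3.5 and Markov's inequality, $\theta\|\Phi\|\le1$ with high probability. On that event, $\mathcal Z$ has the law of $\mathcal G$.

*The planted case.* Write $K=Q\cap H$, $K'=Q\cap H'$ and $\psi=\sum_{h'\in K'}\phi_{h'}$. Whenever the test is called, $\mathcal Z$ has the same law, given $Q$ and the $\xi$'s, as

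$$\mathcal Z^*=\mathcal G+\frac{\theta\rho}N\sum_{h\in K}\psi\circ\phi_h .$$

When the test is not called, the answer is correct. It therefore suffices to show that $\mathcal Z^*$ is within $o(1)$ of $\mathcal G+n^{-\delta}\boldsymbol 1_S^{\otimes3}$ in total variation.

With high probability the following all hold:

- $|K|$ and $|K'|$ lie within $\sqrt k\log N$ of $k$;
- $|S|\le2\beta n\le\sqrt n$;
- $|\psi_a|\le\sqrt k\log N$ for all $a\notin S^3$.

The last item follows from Hoeffding's inequality, because for such $a$ the summands of $\psi_a$ are independent and centered. Condition on $Q$ and $\psi$ with these properties.

On $S^3$, every entry of $\mathcal Z^*-\mathcal G$ equals $n^{-\delta}|K||K'|/k^2$. Replacing this value by $n^{-\delta}$ shifts the mean by a tensor whose squared Frobenius norm is at most

$$C\,|S|^3\,\frac{\log^2N}k\le C\,\frac{k^2}N\log^2N=o(1).$$

Here we used $n^3\le N^2$. Such a shift costs $o(1)$ in total variation.

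Off $S^3$, the tensor $\mathcal Z^*-\mathcal G$ equals $\sum_{h\in K}\mathcal B\circ\phi_h$, where $\mathcal B$ is $\theta\rho\psi/N$ with its entries on $S^3$ set to zero. Lemma 3.6 applies with $w=k/N^2$, because $w^3n^6\le k^3/N^2=o(1)$. The summands are independent, so we can remove them one at a time. The total cost in total variation is at most

$$|K|\cdot C\,w\,n^{3/2}\le Ck^2/N=o(1).$$

The resulting test for planted clique has error probabilities summing to at most $1/3+o(1)$, which contradicts Conjecture 1.1. ∎

## 4. Conclusion

For numerical multilinear algebra, our results show that the exact solver assumed in the analysis of SROA cannot be dispensed with. Under the planted clique conjecture, for $p\ge4$, no polynomial-time method matches the guarantee (1.3). This covers local search, convex relaxations, and methods that use no rank-one approximations at all.

For statistical estimation, they show that the exponent $(p-2)/4$, and part of the threshold for sparse tensor PCA, can be derived from a conjecture about graphs.

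We have proved only lower bounds, and two questions about them remain. The first is whether the exponent $1/2$ in Theorem 3.1(ii) can be raised to $(p-2)/4$ when $p\ge5$ and $r=n$. The second is whether the perturbation in Theorem 3.1 can be made Gaussian. Theorem 3.4 falls short of this, since its signal has norm below $n^{3/8}$ while $\|\mathcal G\|$ is of order $n^{1/2}$. Extending that theorem to some $\alpha>1/3$ would give a computational gap for ordinary tensor PCA from planted clique.

## Appendix A. Proof of Lemma 3.5

We use the matrix Chernoff bound [23, Theorem 5.1.1]. If $\boldsymbol X_i$ are independent positive semidefinite $d\times d$ matrices with $\|\boldsymbol X_i\|\le R$, then

$$\mathbb E\Big\|\sum_i\boldsymbol X_i\Big\|\le2\Big\|\sum_i\mathbb E\boldsymbol X_i\Big\|+R\log d. \tag{A.1}$$

View each $\phi_h$ as a vector of length $n^3\le N^2$. Its entries are bounded by $C$, and $\mathbb E\,\phi_h\phi_h^\top$ is a constant multiple of the identity. Put

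$$\Gamma=\frac1N\sum_{h'\in H'}\phi_{h'}\phi_{h'}^\top .$$

By (A.1), $\mathbb E\|\Gamma\|\le CN\log N$. The diagonal entries of $\Gamma$ are at most $C$.

With $\boldsymbol D_h=\operatorname{diag}(\phi_h)$, we have

$$\Phi\Phi^\top=\frac1N\sum_{h\in H}\boldsymbol D_h\Gamma\boldsymbol D_h .$$

Given $\Gamma$, the matrices $\boldsymbol D_h\Gamma\boldsymbol D_h$ are independent and positive semidefinite. Each has norm at most $C\|\Gamma\|$, and its mean is a constant multiple of the diagonal part of $\Gamma$. A second application of (A.1) gives

$$\mathbb E\|\Phi\|^2\le C+C\,\frac{\log N}N\,\mathbb E\|\Gamma\|\le C\log^2N.\qquad∎$$

## Appendix B. Proof of Lemma 3.6

Let $\tilde\phi_h$ be an independent copy of $\phi_h$, and put $X=\langle\mathcal B\circ\phi_h,\ \mathcal B\circ\tilde\phi_h\rangle$. The likelihood ratio of $\mathcal G+\mathcal B\circ\phi_h$ with respect to $\mathcal G$ has second moment $\mathbb Ee^X$. Hence

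$$4\,d_{\rm TV}^2\le\mathbb Ee^X-1. \tag{B.1}$$

Write $\eta^j_i=\xi^j_{ih}\tilde\xi^j_{ih}$, so that

$$X=\sum_{a\notin S^3}\mathcal B_a^2\ \eta^1_{a_1}\eta^2_{a_2}\eta^3_{a_3}.$$

By (P), $\eta^j_i=1$ for $i\in S$. The remaining $\eta^j_i$ are independent and centered, with a fixed law of finite support. Thus $X$ is a multilinear polynomial in them, of degree at most three and with no constant term.

For $\ell=1,2,3$, this polynomial has at most $3n^\ell$ monomials of degree $\ell$, each with coefficient at most $w|S|^{3-\ell}$. Since $|S|^2\le n$,

$$\sigma^2:=\mathbb EX^2\le Cw^2n^3,\qquad|X|\le X_0:=Cwn^3,\qquad X_0\sigma^2=o(1).$$

Hypercontractivity on finite product spaces [20, Chapter 10] gives $(\mathbb E|X|^s)^{1/s}\le Cs^{3/2}\sigma$ for all real $s\ge2$. For $0<s<2$, the left side is at most $\sigma$. Consequently, for every integer $m\ge1$,

$$\mathbb E|X|^m\le X_0^{m/3}\,\mathbb E|X|^{2m/3}\le(Cm)^m(X_0\sigma^2)^{m/3}.$$

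Summing the exponential series shows that $\mathbb Ee^{2|X|}\le2$ for large $n$.

Finally, $e^x\le1+x+x^2e^{|x|}$ and $\mathbb EX=0$, so

$$\mathbb Ee^X-1\le(\mathbb EX^4)^{1/2}\big(\mathbb Ee^{2|X|}\big)^{1/2}\le C\sigma^2\le Cw^2n^3 .$$

Together with (B.1), this proves the lemma. ∎
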